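# The Order of Convergence of Constrained Optimization without Cross Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell showed that two-step superlinear convergence can be obtained without the cross block of the Hessian of the Lagrangian, which couples steps along the constraints to steps across them. We ask how fast any algorithm can converge when this block is withheld. We consider deterministic algorithms in exact arithmetic, near a regular solution of a problem with $n$ variables and $m$ equality constraints, and we measure R-order per evaluation point. Let $p=\min(m,n-m)$. If all other first and second derivatives are available and $p\ge12$, the best order is $\sqrt3+\Theta(3^{-p/2})$, in every class from functions with Lipschitz second derivatives to entire functions. If the only second derivatives are the reduced Hessians of the individual functions and $p\ge3$, the best order for $C^3$ functions is $\varphi+\Theta(\varphi^{-p})$, where $\varphi$ is the golden ratio. Finally, if third derivatives are Lipschitz, a single reduced Hessian at each point allows the order $8^{1/5}$ in all dimensions, which exceeds the order $\sqrt2$ of two-step quadratic convergence.

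## 1. Introduction

We study the minimization of a function $F(x)$, $x\in\mathbb R^n$, subject to the constraints

$$c_i(x)=0,\qquad i=1,2,\dots,m, \tag{1.1}$$

where $1\le m<n$. If the variables are separated into directions along and across the constraints, the Hessian of the Lagrangian has a reduced block, a cross block and a normal block. Theorem 2 of Powell [12] shows that a variable metric method converges superlinearly if the first two blocks are accurate along the steps. His Theorem 3, which strengthens a result of [11], shows that the reduced block alone gives two-step superlinear convergence if the matrices are bounded. With exact blocks and Lipschitz second derivatives, the corresponding orders are $2$ and $\sqrt2$.

Byrd [4] and Yuan [15] give examples where the second iteration is not one-step superlinear. Several remedies are known. One can evaluate the constraints at an extra point (Coleman and Conn [7], Byrd [5]), or estimate the cross block by updating or by differences (Nocedal and Overton [10], Biegler, Nocedal and Schmid [2]). These results concern particular iterations, so they do not say what the cross block is worth to an algorithm that makes the best use of all its data. Powell also stresses that the curvature of all the functions is held in a single matrix, and we ask how much is gained by keeping the constraints separate.

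We therefore compare three kinds of information, which are defined precisely in Section 2. Each includes function values and first derivatives.

- **Type A** adds the reduced Hessian of the Lagrangian.
- **Type B** adds the reduced Hessians of $F$ and of every $c_i$.
- **Type C** adds all second derivatives except the cross block of the Lagrangian. In particular, it includes the full Hessian of every constraint.

Let $p=\min(m,n-m)$ and $\varphi=\frac12(1+\sqrt5)$. We prove the following bounds on the order, per evaluation point, of deterministic algorithms.

| Type | Order attained | Derivatives assumed Lipschitz | Order that cannot be exceeded | Even for |
|---|---|---|---|---|
| A | $8^{1/5}\approx1.516$ | third | $\sqrt3+35\cdot3^{-p/2}$, if $p\ge12$ | entire functions |
| B | $\varphi+\varphi^{-p}/20$ | second | $\varphi+\varphi^{2-p}$, if $p\ge3$ | $C^3$ functions |
| C | $\sqrt3+3^{-p/2}/20$ | second | $\sqrt3+35\cdot3^{-p/2}$, if $p\ge12$ | entire functions |

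The last two rows give the limiting orders exactly, and they give the effect of finite dimension to within a constant factor. The first row shows that the two-step rate can be beaten on smooth problems with no new kind of information, but it leaves a gap.

The algorithms are in Section 3, and the examples that restrict all algorithms are in Sections 4 to 6. The examples use two established ideas. One is to build a function by successive perturbations that preserve earlier data, as Brent, Winograd and Wolfe [3] do for one equation. The other is to move the solution orthogonally to the points that have been tried (Nemirovsky and Yudin [9]). Bounds on the order of methods for equations are given by Woźniakowski [14] and Castro Marín [6], and a doubly logarithmic lower bound for unconstrained minimization is given by Arjevani, Shamir and Shiff [1]. In our construction the constraints and the objective act in turn. The curvature of the constraints forces a violation in a new direction, and the unknown cross block converts this violation into an error along the constraints.

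## 2. Information and Order

As in reduced gradient methods, we write $x=(t,u)$, where $t\in\mathbb R^{n-m}$ and $u\in\mathbb R^m$. Near any point where $\partial c/\partial u$ is nonsingular we may use the coordinates $\xi=(t,y)$, where $y=c(x)$. We define $U$ and $f$ by

$$u=U(t,y),\qquad F(x)=f(t,y). \tag{2.1}$$

These functions are as smooth as $F$ and $c$. Letter subscripts $t$ and $y$ denote partial derivatives, and all Lipschitz conditions are local.

Let $Z=\partial x/\partial t$ and $Y=\partial x/\partial y$, so the columns of $Z$ span the null space of the constraint Jacobian. Then $r=f_t=Z^T\nabla F$ is the reduced gradient, and $\lambda=f_y=Y^T\nabla F$ is the usual multiplier estimate. If $G=\nabla^2F-\sum_i\lambda_i\nabla^2c_i$, the chain rule gives

$$H:=f_{tt}=Z^TGZ,\qquad f_{ty}=Z^TGY,\qquad f_{yy}=Y^TGY. \tag{2.2}$$

At a solution, $H$ is the reduced second derivative matrix of [12, Section 6]. The cross block is $f_{ty}$.

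Type A information at $x$ consists of $y$, $f$, $\nabla f$, $DU$ and $f_{tt}$. Type B adds $U_{tt}$. Type C adds $f_{yy}$ and all second derivatives of $U$. By differentiating the identity $c(t,U(t,y))=y$ twice, we see that $U_{tt}$ is equivalent to the matrices $Z^T\nabla^2c_iZ$, and that $D^2U$ is equivalent to the matrices $\nabla^2c_i$. Hence types B and C provide the reduced Hessian for every choice of multipliers and null space basis. Where $\partial c/\partial u$ is singular, only values and first derivatives are returned, but this does not happen in any of our calculations.

A *regular solution* is a Kuhn-Tucker point $x^*$ at which $\partial c/\partial u$ is nonsingular and $H$ is positive definite. Its coordinates are $\xi^*=(t^*,0)$.

An *algorithm* is any rule that, given a starting point, defines each new point as a function of the earlier points and the information there. Storage and arithmetic are unlimited, and every point where anything is evaluated belongs to the sequence $\{x_k\}$. The algorithm has *order* $\rho>1$ on a class of problems if, for each regular solution of each problem in the class, all sufficiently close starting points give

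$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/\rho^k}<1. \tag{2.3}$$

## 3. Fast Algorithms

An algorithm can choose $t$ and $u$, but not $y$. To *aim* from $\xi=(t,y)$ at a target $\bar\xi=(\bar t,\bar y)$, it chooses the point $(\bar t,\bar u)$, where $\bar u$ is the Taylor approximation to $U(\bar\xi)$ that uses the derivatives available at $\xi$. Let $\Delta=\|\bar\xi-\xi\|$. Then the new constraint vector $y^+$ satisfies

$$\|y^+-\bar y\|=\begin{cases}O(\Delta^2)&\text{for type A,}\\ O(\Delta\|\bar y-y\|+\Delta^3)&\text{for type B,}\\ O(\Delta^3)&\text{for type C.}\end{cases} \tag{3.1}$$

The second order terms do the work of the correction of Mayne and Polak [8], without another evaluation. Moreover, if $X_k$ is an estimate of $X^*=f_{ty}(\xi^*)$, the vector

$$\hat t_{k+1}=t_k-H_k^{-1}(r_k-X_ky_k) \tag{3.2}$$

has the error

$$\|\hat t_{k+1}-t^*\|=O(\|\xi_k-\xi^*\|^2+\|X_k-X^*\|\,\|y_k\|). \tag{3.3}$$

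Suppose that we set $X_k=0$ and aim at $(\hat t_{k+1},0)$. These bounds lead to the equations $\rho^2=2$, $\rho^2=\rho+1$ and $\rho^2=3$ for the order in the three cases. In the last two cases we now gain a little more, by perturbing the targets so that $X^*$ can be estimated by a sequential secant method (Wolfe [13]).

**Theorem 1.** *Let $\omega=\varphi$ for type B and $\omega=\sqrt3$ for type C. For all $n>m\ge1$, there is an algorithm of order $\omega+\omega^{-p}/20$ on problems with Lipschitz second derivatives.*

*Proof.* Let $h=\omega^{-p}/20$, $\tau=\omega+h$ and $\gamma=\omega-3h$. Then $\tau<2$ and $\frac54<\gamma<\frac74$, and we have

$$\tau<\gamma+\tfrac14\tau^{-p},\qquad \gamma\tau<\begin{cases}1+\gamma&\text{for type B,}\\3&\text{for type C.}\end{cases} \tag{3.4}$$

The first inequality holds because $\tau^{-p}\ge\omega^{-p}(1-ph/\omega)>0.9\,\omega^{-p}$. The second follows by expanding the product, using $\varphi<3/\varphi$ for type B.

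In this proof the starting point is called $x_0$. If $\|r_0\|+\|y_0\|=0$ we remain there. Otherwise we let $\delta_k=\delta^{\tau^k}$, where $\delta$ is defined by $\delta_{p+1}^2=\|r_0\|+\|y_0\|$. Thus $\delta\to0$ as $x_0\to x^*$, and $\|\xi_0-\xi^*\|=O(\delta_{p+1}^2)$. Let $e_k$ and $e_k'$ run cyclically through the coordinate vectors of $\mathbb R^{n-m}$ and $\mathbb R^m$. The $k$-th target is

$$(\hat t_k+\delta_ke_k,\ \delta_k^\gamma e_k').$$

We show by induction that

$$t_k=t^*+\delta_k[e_k+o(1)],\qquad y_k=\delta_k^\gamma[e_k'+o(1)], \tag{3.5}$$

where the $o(1)$ terms tend to zero with $\delta$, uniformly in $k$.

For $1\le k\le p+1$ we set $\hat t_k=t_0$ and aim from $\xi_0$. Then (3.5) follows from (3.1).

Now let (3.5) hold up to an index $k\ge p+1$. For $k-p\le j<k$, Taylor expansion gives

$$\begin{aligned} r_{j+1}-r_j-H_j(t_{j+1}-t_j)&=X^*(y_{j+1}-y_j)+O(\delta_j^2),\\ \lambda_{j+1}-\lambda_j&=X^{*T}(t_{j+1}-t_j)+O(\delta_j^\gamma). \end{aligned} \tag{3.6}$$

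We define $X_k$ by dropping the remainders from the first $p$ equations if $p=m$, and from the second $p$ equations otherwise. By (3.5), the relevant differences, divided by $-\delta_j^\gamma$ or by $-\delta_j$ respectively, are the columns of a matrix that is within $o(1)$ of a permutation matrix. Therefore $X_k$ is well defined. Since $\min(2-\gamma,\gamma-1)>\frac14$, we have $\|X_k-X^*\|=O(\delta_{k-p}^{1/4})$.

We calculate $\hat t_{k+1}$ from (3.2) and aim from $\xi_k$. Expressions (3.3) and (3.4) give $\hat t_{k+1}-t^*=o(\delta_{k+1})$. The error (3.1) is $O(\delta_k^{1+\gamma})$ for type B and $O(\delta_k^3)$ for type C, so it is $o(\delta_{k+1}^\gamma)$. Hence (3.5) holds for $k+1$, and it follows that $\|x_k-x^*\|=O(\delta_k)$. □

For type A we use a different idea. One extra evaluation, very close to the current point, provides a directional derivative of $H$ as well as of $r$. If the component of the direction across the constraints is *twice* that of the Newton step, we obtain just the combination of third derivatives that is needed.

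**Theorem 2.** *For all $n>m\ge1$, there is an algorithm with type A information that has order $8^{1/5}$ on problems with Lipschitz third derivatives.*

*Proof.* Suppose that $t-t^*=O(a)$ and $y=O(b)$, where $a$ is small and $a^2\le b\le a$. We describe a double step, which evaluates at $\xi=(t,y)$ and at one other point, and which gives

$$t^+-t^*=O(a^3+b^2),\qquad y^+=O(b^2). \tag{3.7}$$

It does not require the values of $a$ and $b$.

Let $s=-H^{-1}r$, so that $s=O(a)$ and $t+s-t^*=O(b)$. Let $\pi=(s,-2y)$ and $\theta=\|\pi\|^2$. If $\pi=0$ we are at the solution. Otherwise we aim at $\xi+\theta\pi$ and reach a point $\xi'=\xi+\theta\pi'$, where $\pi'$ is known and $\pi'=\pi+O(a^4)$. For any function $g$ with Lipschitz first derivatives, the extrapolated value $g^e=g(\xi)+[g(\xi')-g(\xi)]/\theta$ satisfies

$$g^e=g(\xi)+Dg(\xi)\pi+O(a^4)=g(\xi+\pi')+O(a^2). \tag{3.8}$$

In particular, with all derivatives taken at $\xi$,

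$$r^e=-2f_{ty}y+O(a^4),\qquad H^e-H=f_{ttt}[s]-2f_{tty}[y]+O(a^4).$$

Therefore the Taylor series of $f_t$ gives

$$\begin{aligned} f_t(t+s,0)&=-f_{ty}y+\tfrac12f_{ttt}[s,s]-f_{tty}[s,y]+O(a^3+b^2)\\ &=\tfrac12[r^e+(H^e-H)s]+O(a^3+b^2). \end{aligned} \tag{3.9}$$

The left hand side is $f_{tt}(\xi^*)(t+s-t^*)+O(b^2)$. Further, $\xi+\pi'$ is within $O(b)$ of $\xi^*$, so (3.8) implies $H^e=f_{tt}(\xi^*)+O(b)$. Hence the first part of (3.7) is satisfied by

$$t^+=t+s-\tfrac12(H^e)^{-1}[r^e+(H^e-H)s].$$

We know the values and first derivatives of $\sigma\mapsto U(\xi+\sigma\pi')$ at $\sigma=0$ and $\sigma=\theta$. Let $\hat U$ be the value at $\sigma=1$ of their cubic Hermite interpolant. The third derivative of this function of $\sigma$ has Lipschitz constant $O(a^4)$, so $\hat U=U(\xi+\pi')+O(a^4)$, uniformly in $\theta$. We set

$$u^+=\hat U+(DU)^e[(t^+,0)-\xi-\pi'].$$

The vector in square brackets is $O(b)$. Hence $u^+-U(t^+,0)=O(a^4+a^2b+b^2)=O(b^2)$, which gives the second part of (3.7).

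Now let a cycle begin at a point with error $e$. We evaluate there and aim at $(t,0)$, which allows $(a,b)=(e,e^2)$. One double step then allows $(a,b)=(e^3,e^4)$, and another gives the error $O(e^8)$. The cycle has five evaluation points, all within $O(e)$ of $x^*$, so the order is $8^{1/5}$. □

## 4. The Construction of Difficult Problems

This section gives the part of the argument that is common to our two negative results. We fix $p\ge3$, a number $\tau>1$, an algorithm and its starting point. We define

$$w=p-2,\qquad J_k=\{j\ge1:\ k-w\le j<k\},\qquad \delta_k=\delta^{\tau^k}\quad(k\in\mathbb Z), \tag{4.1}$$

where $\delta>0$ is small. From now on, the constants in $O$ terms depend only on $n$ and $m$. An $o(1)$ term tends to zero with $\delta$, uniformly in $k\ge1$ and in the choices of the algorithm. We often use the fact that $\sum_k k^N\delta_{k-2}^{\sigma}=o(1)$ for any fixed $N$ and $\sigma>0$.

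We build $f$ and $U$ in stages, beginning with $f_0=\frac12\|t\|^2$ and $U_0=y$. Let $z_k$ minimize $f_k(\cdot,0)$ on the unit ball, and let $\zeta_k=(z_k,0)$. At the start of stage $k$ we hold a scalar function $\psi_{k-1}(\xi)$ that satisfies

$$\psi_{k-1}(\zeta_{k-1})=1,\qquad \psi_{k-1}(\xi_j)=0,\quad \partial_t\psi_{k-1}(\xi_j)=0\quad(j\in J_k). \tag{4.2}$$

When the algorithm names $x_k=(t_k,u_k)$, we choose a unit vector $a_k\in\mathbb R^{n-m}$ orthogonal to $\{t_j-z_{k-1}:j\in J_k\cup\{k\}\}$, and a unit vector $b_k\in\mathbb R^m$ orthogonal to $\{y_j:j\in J_k\}$. These vectors exist because $w+1<p$. We let

$$\ell_k(t)=a_k^T(t-z_{k-1}),$$

and we let $\ell_0$ be the constant $\delta_0$. Note that both $\ell_k$ and $\ell_{k-1}$ vanish at $t_j$ for $j\in J_k$. Then we set

$$f_k=f_{k-1}-\delta_k\ell_kQ_k\psi_{k-1},\qquad U_k=U_{k-1}\pm V_kb_k. \tag{4.3}$$

The scalar functions $Q_k(t)$ and $V_k(\xi)$ will be specified later, with $Q_k(z_{k-1})=1$. The vector $y_k$ solves $U_k(t_k,y)=u_k$, and the sign is chosen to maximize $|b_k^Ty_k|$. The algorithm receives the information of $(f_k,U_k)$ at $\xi_k=(t_k,y_k)$. Finally we choose $\psi_k$.

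In each application we verify two conditions.

**(I)** The increments (4.3) do not alter $U(\xi_j)$ or the information at $\xi_j$, for any $j<k$.

**(II)** The increments are summable in $C^2$ on compact sets, and their $C^2$ norms on $\{\|t\|\le1,\|y\|\le1\}$ have sum $o(1)$. Moreover, $\partial_yU_k=I+o(1)$ everywhere, for either sign.

The following remark helps with condition (I). If $\ell$ depends only on $t$, and if $\ell$, $\psi$ and $\partial_t\psi$ vanish at a point, then $\ell\psi$ and its gradient vanish there, and the only block of its Hessian that can be nonzero is the cross block.

Condition (II) implies that $y_k$ is well defined, and that $f_k(\cdot,0)$ has Hessian $I+o(1)$ on the unit ball, where its only stationary point is $z_k=o(1)$. By (4.2) and (4.3), its gradient at $z_{k-1}$ is $-\delta_ka_k$. Therefore

$$z_k-z_{k-1}=\delta_k[a_k+o(1)],\qquad \ell_j(z_k)=\delta_j[1+o(1)]\quad(0\le j\le k). \tag{4.4}$$

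These estimates use only the first $k$ stages, so they are available during an induction.

The limits $f$ and $U$ define $F$ and $c$ on $\mathbb R^n$ through (2.1). This problem has a regular solution with $t^*=\lim z_k$. By condition (I), the algorithm generates the points $\{x_k\}$ when it is applied to this one fixed problem. Since $\ell_k(t_k)=0$, we obtain

$$\|x_k-x^*\|\ge\ell_k(t^*)\ge\tfrac12\delta^{\tau^k},\qquad k=1,2,3,\dots. \tag{4.5}$$

The starting point might lie outside the neighbourhood in which (2.3) is promised. The next lemma removes this difficulty.

**Lemma 1.** *If the construction can be carried out against every algorithm of a given type, then no algorithm of that type has order greater than $\tau$ on a class that contains all the resulting problems.*

*Proof.* The quantity $E(x)=\|r\|+\|y\|+\max(0,\|t\|-\frac12)$ is known after an evaluation at $x$. On each constructed problem it is bounded by a multiple of $\|x-x^*\|$ near $x^*$. Conversely, condition (II) gives $\|x-x^*\|=O(E(x))$ whenever $E(x)\le\frac12$.

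Suppose that an algorithm has order $\rho>\tau$, and choose $\sigma\in(\tau,\rho)$. Enumerate the pairs $(\bar x,K)$, where $\bar x$ is a rational point and $K$ is a positive integer. A second algorithm takes these pairs in turn. It runs the first algorithm from $\bar x$, and it passes to the next pair if the $j$-th point of the run has $E>K\exp(-\sigma^j)$.

Apply the construction to the second algorithm. By (2.3), some pair would never be abandoned on the resulting problem, so there is a final run. Its errors are eventually bounded by a multiple of $\exp(-\sigma^{k-k_0})$ for some fixed $k_0$, which contradicts (4.5). □

## 5. Entire Functions

Theorem 2 shows that an algorithm can exploit smoothness to recover derivatives that it has not been given. We now prove that no amount of smoothness allows it to recover the full value of the cross block. All our increments will be polynomials. We write $|P|$ for the sum of the moduli of the coefficients of a polynomial $P$. This norm is submultiplicative, and, if $P$ has degree $O(k)$, then its $C^2$ norm on $\{\|t\|\le1,\|y\|\le1\}$ is $O(k^2|P|)$.

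**Theorem 3.** *Let $p\ge12$, $\varepsilon=30\cdot3^{-p/2}$ and $\tau=\sqrt{3+4\varepsilon}$. For every sufficiently small $\delta$, every algorithm with type C information and every starting point, there are entire functions $F$ and $c_i$, real on $\mathbb R^n$, with a regular solution $x^*$ that satisfies (4.5). No algorithm with information of type A, B or C has order greater than $\sqrt3+35\cdot3^{-p/2}$ on entire functions.*

*Proof.* We have $\varepsilon<0.05$, so $\sqrt3<\tau<1.79$. At stage $k$ we write $\beta=\delta_{k-1}$, and we choose

$$Q_k(t)=\prod_{1\le j<k-w}\left[\frac{\ell_j(t)}{\ell_j(z_{k-1})}\right]^3,\qquad V_k=\beta^{3\varepsilon/2}Q_k\ell_{k-1}^3. \tag{5.1}$$

Starting with $\psi_0=1$, we maintain (4.2) and the properties

$$\deg\psi_k\le3k,\qquad |\psi_k|\le\delta_{k-1}^{-3-2\varepsilon}, \tag{5.2}$$

$$\|\partial_t\psi_k(t,0)\|\le\delta_{k-1}^{-1.02}\quad\text{if}\quad\|t-z_k\|\le\delta_{k-1}. \tag{5.3}$$

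We assume that they hold for $\psi_{k-1}$.

First we verify condition (I). If $j<k-w$, then both increments contain the factor $\ell_j^3$, whose value and first two derivatives vanish at $t_j$. If $j\in J_k$, the factor $\ell_{k-1}^3$ has the same effect on $V_k$, and the remark of Section 4 shows that only the cross block of $f$ can change.

Next we verify condition (II). By (4.4), the $j$-th cubed factor of $Q_k$ has norm $O(\delta_j^{-3})$, which is at most $\delta_j^{-4}$. Since $4\tau^{-w}\tau/(\tau-1)\le\varepsilon$, it follows that $|Q_k|\le\beta^{-\varepsilon}$. Using $\delta_k=\delta_{k-2}^{3+4\varepsilon}$ and $\beta=\delta_{k-2}^\tau$, we find

$$|\delta_k\ell_kQ_k\psi_{k-1}|=O(\delta_{k-2}^{(2-\tau)\varepsilon}),\qquad |V_k|=O(\beta^{\varepsilon/2}). \tag{5.4}$$

The degrees are $O(k)$ and $V_k$ is independent of $y$, so condition (II) holds. Indeed, the series converge uniformly on compact subsets of $\mathbb C^n$. The limit $U$ has the form $y+q(t)$, so $c=u-q(t)$ and $F=f(t,u-q(t))$ will be entire.

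It remains to construct $\psi_k$. Expressions (4.4) and (5.3) give $\psi_{k-1}(\zeta_k)=1+o(1)$. We normalize two of our functions by setting

$$\eta=\frac{\psi_{k-1}}{\psi_{k-1}(\zeta_k)},\qquad v=\frac{\ell_{k-1}}{\ell_{k-1}(z_k)},\qquad \alpha=\eta(\xi_k),\qquad\theta=v(t_k).$$

Because $\tau<1.79$ and $1.02/\tau<0.59$, the inductive hypothesis gives

$$|v|=O(\beta^{-1}),\qquad |\eta|\le2\beta^{-1.79},\qquad \|\partial_t\eta(t,0)\|\le2\beta^{-0.59}\ \text{ if }\ \|t-z_k\|\le\beta^{0.6}. \tag{5.5}$$

Let $D=\|t_k-z_k\|^2+\|y_k\|$. If $D<\beta^{1.2}$, then each factor of $Q_k(t_k)$ is $1+O(\beta^{0.6}/\delta_{k-2})$, so $Q_k(t_k)=1+o(1)$. The choice of sign in (4.3) then gives

$$|b_k^Ty_k|\ge|V_k(\xi_k)|\ge\tfrac12\beta^{3+3\varepsilon/2}|\theta|^3.$$

If also $\theta\ne0$, we define the linear function $\nu(y)=b_k^Ty/b_k^Ty_k$, which satisfies

$$\nu(y_k)=1,\qquad \nu(y_j)=0\quad(j\in J_k),\qquad |\theta^3\nu|=O(\beta^{-3-3\varepsilon/2}). \tag{5.6}$$

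We distinguish four cases.

*Case 1: $D\ge\beta^{1.2}$.* Let $e$ be a unit vector such that $e^Ty_k=\|y_k\|$, and let

$$\psi_k=\eta\,\frac{\|t-t_k\|^2+e^T(y_k-y)}{D}. \tag{5.7}$$

The fraction is equal to

$$1+\frac{\|t-z_k\|^2+2(z_k-t_k)^T(t-z_k)-e^Ty}{D}.$$

Since $\|z_k-t_k\|\le D^{1/2}$, its norm is $O(\beta^{-1.2})$.

*Case 2: $D<\beta^{1.2}$ and $\theta\notin[\frac12,\frac34]$.* Let

$$\psi_k=\frac{v^2(3\theta-2v)-\theta^3\nu}{3\theta-2}, \tag{5.8}$$

where the term $\theta^3\nu$ is omitted if $\theta=0$. The modulus of the denominator is at least a constant multiple of $1+|\theta|$.

*Case 3: $D<\beta^{1.2}$, $\theta\in[\frac12,\frac34]$ and $\alpha\notin[\frac14,1]$.* Let

$$\psi_k=\frac{2\theta\eta\,(v-\theta)-\alpha v^2+\alpha\theta^2\nu}{2\theta(1-\theta)-\alpha}. \tag{5.9}$$

Since $2\theta(1-\theta)\in[\frac38,\frac12]$, the modulus of the denominator is at least a constant multiple of $1+|\alpha|$.

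*Case 4: $D<\beta^{1.2}$, $\theta\in[\frac12,\frac34]$ and $\alpha\in[\frac14,1]$.* Let $g=\partial_t\eta(\xi_k)$, and let

$$\psi_k=\frac{\eta\,[\alpha-g^T(t-t_k)]-\alpha^2\nu}{\alpha-g^T(z_k-t_k)}. \tag{5.10}$$

From (5.5) we obtain

$$\|g\|\le2\beta^{-0.59}+O(k^2|\eta|\,\|y_k\|)=O(k^2\beta^{-0.59})=o(\beta^{-0.6}).$$

Because $\|z_k-t_k\|<\beta^{0.6}$, the denominator is $\alpha+o(1)$.

In every case $\psi_k$ is a sum of polynomial multiples of $\eta$, $v^2$ and $\nu$. Therefore $\psi_k$ and $\partial_t\psi_k$ vanish at $\xi_j$ for $j\in J_k$. Direct substitution shows that they also vanish at $\xi_k$, and that $\psi_k(\zeta_k)=1$. Thus (4.2) holds at the next stage.

The degree of $\psi_k$ is at most $\max(3,\deg\psi_{k-1}+2)$. By (5.5), (5.6) and the bounds on the denominators, the terms without $\nu$ have norm $O(\beta^{-3})$, and the term with $\nu$ has norm $O(\beta^{-3-3\varepsilon/2})$. Hence (5.2) holds when $\delta$ is small.

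Finally, let $y=0$ and $\|t-z_k\|\le\beta$. Then $\nu=0$. The functions $\eta$ and $v$, the fraction in (5.7) and the square bracket in (5.10) are all $O(1)$, and their $t$-gradients are $O(\beta^{-1})$. Hence $\|\partial_t\psi_k\|=O(\beta^{-1})$, which gives (5.3).

The induction is complete, so (4.5) holds. The last statement of the theorem follows from Lemma 1 and the inequality $\tau\le\sqrt3+2\varepsilon/\sqrt3$. □

Formula (5.8) contains the main idea: a step of length $\beta$ forces a constraint violation of about $\beta^3$, which conceals a change of the same size in the reduced gradient. The formula fails at $\theta=\frac23$, the interior node of the two-point Radau rule. There, quadrature of the reduced Hessian would expose the perturbation, which is why Cases 3 and 4 are included.

## 6. The Golden Ratio

With type B information the cross derivatives of the constraints are hidden too. We can therefore use $\psi_{k-1}$ in both parts of (4.3), which forces a violation of about $\delta_{k-1}\delta_k$ instead of $\delta_{k-1}^3$.

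**Theorem 4.** *Let $p\ge3$ and $\tau=\varphi+\varphi^{2-p}$. For every sufficiently small $\delta$, every algorithm with type B information and every starting point, there are $C^3$ functions $F$ and $c_i$ with a regular solution $x^*$ that satisfies (4.5). No algorithm with information of type A or B has order greater than $\tau$ on $C^3$ functions.*

*Proof.* Since $\tau^2-\tau-1>\sqrt5\,\varphi^{-w}>\varphi^{1-w}\ge\tau^{1-w}$, the number

$$\sigma=\tau^2-\tau-1-\tau^{1-w}$$

is positive. Fix a $C^\infty$ function $\chi$ that is one for $\|\xi\|\le\frac12$ and zero for $\|\xi\|\ge1$, and write $\chi_k^s(\xi)=\chi((\xi-\zeta_k)/s)$. We choose $Q_k=1$ and $V_k=\delta_k\ell_{k-1}\psi_{k-1}$. Each $\psi_k$ will have the form

$$\psi_k=\chi_k^s-\nu(y)\chi_k^S,\qquad \tfrac1{10}\delta_{k-1}\le s\le S\le\tfrac12\delta_{k-w}, \tag{6.1}$$

where $s$, $S$ and the linear function $\nu$ depend on $k$, and where

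$$\delta_{k+1}(s^{-2}+\|\nu\|S^{-1})=O(\delta_{k-1}^\sigma). \tag{6.2}$$

For $k=0$ we take $\nu=0$ and $s=S=\delta_{-1}/10$.

If $\ell$ is affine, $\|\nabla\ell\|\le1$ and $|\ell(z_k)|\le s$, then Leibniz's rule bounds the $C^3(\mathbb R^n)$ norm of $\delta_{k+1}\ell\psi_k$ by a multiple of the left hand side of (6.2). This applies to $\ell_k$ and to $\ell_{k+1}$. Therefore condition (II) holds, and the limits are $C^3$ functions.

By (4.4), we have $\|\xi_j-\zeta_k\|\ge\ell_j(z_k)>\frac12\delta_j$ for $1\le j\le k$. Hence $\psi_{k-1}$ vanishes in a neighbourhood of $\xi_j$ if $j<k-w$. For $j\in J_k$, the remark of Section 4 applies to both increments. Thus condition (I) holds.

To construct $\psi_k$, we again write $\beta=\delta_{k-1}$.

*Case 1: $\|\xi_k-\zeta_k\|\ge\beta/5$.* Take $\nu=0$ and $s=S=\beta/10$.

*Case 2: $\|\xi_k-\zeta_k\|<\beta/5$ and $\|y_k\|\ge\delta_k$.* Take $\nu(y)=y_k^Ty/\|y_k\|^2$ and $s=S=\beta/2$.

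*Case 3: $\|\xi_k-\zeta_k\|<\beta/5$ and $\|y_k\|<\delta_k$.* Let $U'$ and $y'$ be the function and vector that the rejected sign in (4.3) would have given. Then

$$U'(t_k,y')-U'(t_k,y_k)=U_k(\xi_k)-U'(\xi_k)=\pm2V_k(\xi_k)b_k.$$

Since $\partial_yU'=I+o(1)$, the choice of sign implies

$$2|b_k^Ty_k|\ge|b_k^T(y'-y_k)|\ge|V_k(\xi_k)|.$$

Now $\ell_{k-1}(t_k)\ge\beta/2$ by (4.4). Both cut-off functions in $\psi_{k-1}$ are equal to one at $\xi_k$, so (6.2) for $k-1$ and $\|y_k\|<\delta_k$ give $\psi_{k-1}(\xi_k)=1+o(1)$. Hence $|b_k^Ty_k|\ge\beta\delta_k/8$. We take

$$\nu(y)=b_k^Ty/b_k^Ty_k,\qquad s=\beta/2,\qquad S=\delta_{k-w}/2.$$

In all three cases $\delta_{k+1}s^{-2}=O(\beta^{\tau^2-2})$ and $\|\nu\|S^{-1}=O(1/(\beta\delta_k\delta_{k-w}))$, which gives (6.2).

It remains to check (4.2). Clearly $\psi_k(\zeta_k)=1$. Near $\xi_k$, the function $\psi_k$ is zero in Case 1 and is $1-\nu(y)$ otherwise, so it vanishes at $\xi_k$ with its $t$-gradient. The points $\{\xi_j:j\in J_k\}$ are outside the support of $\chi_k^s$, which settles Cases 1 and 2. In Case 3 we also have $\nu(y_j)=0$. The construction is therefore complete, and the theorem follows from (4.5) and Lemma 1. □

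## 7. Further Considerations

If the cross block is supplied, then setting $X_k=f_{ty}(\xi_k)$ in (3.2) gives quadratic convergence. Our theorems put a price on withholding it. For high accuracy and large $p$, the best worst-case number of evaluation points exceeds that of an iteration of order two by a factor of about $\log2/\log\sqrt3\approx1.26$ for type C. The factor is about $\log2/\log\varphi\approx1.44$ for type B on $C^3$ functions. Secant estimates of the cross block do raise the order, but in these two settings no scheme that uses only the stated data can raise it by more than a term that is exponentially small in $p$.

Two questions about smooth problems remain open. For type A on entire functions we have shown only that, as $p\to\infty$, the best order lies between $8^{1/5}$ and $\sqrt3+o(1)$. For type B, the cut-off functions of Section 6 restrict the examples to three derivatives, and we do not claim that the bound $\varphi$ persists for smoother functions.

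Our count gives the same weight to every evaluation point. It therefore covers reduced gradient algorithms with any number of inner iterations, but it gives no credit when constraint values are cheaper than derivatives. Randomized algorithms are not covered. Finally, the algorithms of Section 3 divide by very small differences. They show what the information permits, and they would need safeguards against rounding errors before being used in practice.
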